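# Sum Capacity of a Class of $K$ User Gaussian Nearly Degraded Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The genie-MAC outer bound of Jose and Vishwanath gives the sum capacity of degraded (unit rank) Gaussian interference channels. This paper asks whether the bound can stay tight when the channel is moved so far from unit rank that Gaussian codebooks fall short. We consider real channels with $K\ge3$ users whose gains are of order $\sqrt P$. The direct gains deviate from a unit rank matrix by amounts between a large constant and a small multiple of $P^{1/4}$.

Suppose first that the gains above the diagonal are within a small constant of that matrix, and that each link below the diagonal is absent or very strong. We show that the bound then equals the sum capacity exactly, at finite $P$. It is achieved by nested lattice codes, and it exceeds the Gaussian Han–Kobayashi sum rate by as much as $\frac{K-2}{4}\log P-O(1)$. If instead all cross gains follow the unit rank matrix, we obtain the sum capacity in closed form to within a constant. This gap vanishes when the deviations tend to infinity, remain $o(P^{1/4})$, and no receiver is stronger than all the others combined.

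## I. Introduction

Few classes of Gaussian interference channels with three or more users have a known sum capacity. One of them is the class of degraded channels, whose matrices have unit rank. Jose and Vishwanath [1] settled it by extending two-user arguments [2], [3] to a family of genie-MAC outer bounds. In these bounds, a fictitious multiple-antenna receiver decodes the messages one after another. On degraded channels, the best such receiver matches successive interference cancellation. Tuninetti [4] found a larger class, containing certain one-sided (upper-triangular) channels, on which the same rates are optimal.

The exact results known to us are of two types. In the first type, Gaussian codebooks are optimal and each interferer is decoded or treated as noise [1], [4]–[7]. These schemes are special cases of Han–Kobayashi coding [8]. In the second type, the interference is very strong, and lattice codes give every user its interference-free rate [9], [10].

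Elsewhere, lattice codes have given approximations, for many-to-one channels [11] and for symmetric channels outside an outage set of gains [12]. That outage set contains the gains closest to the degraded channel, where the generalized degrees of freedom are discontinuous [13]. Further outer bounds for symmetric channels appear in [14].

We ask what happens to the genie-MAC bound in this region. Suppose the direct gains of a degraded channel with signal-to-noise ratio of order $P$ are changed by $d_1,\dots,d_K$. For large changes, the bound grows to about $\frac12\log P+\sum_{i=2}^{K-1}\log|d_i|$, whereas Gaussian Han–Kobayashi coding stays at $\frac12\log P+O(1)$. Can this growth be achieved?

Our first result is that all of it can, on channels whose links below the diagonal are absent or very strong. The $|d_i|$ may lie anywhere between a large constant and a small multiple of $P^{1/4}$. Across this range, the sum capacity rises from $\frac12\log P+O(1)$ to $\frac K4\log P+O(1)$, and it equals the genie-MAC bound throughout (Theorem 6). The class has non-empty interior in $\mathbb R^{K\times K}$, and the exponent $1/4$ cannot be increased. The reason for tightness is that the optimal genie is blind to exactly one direction of the input space. That direction gives the coefficients of the lattice sum that the actual receivers should decode.

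Our second result concerns fully connected channels that are unit rank plus diagonal, with the $|d_i|$ in the same range. It gives a closed form that is within a constant of the sum capacity, and is asymptotically exact under the conditions in the abstract (Theorem 9). It covers the symmetric channel with cross gain $g$ when $P^{-1/2}\ll|1-g|\ll P^{-1/4}$.

The coding tools are known. They are compute-and-forward [15], its successive and scaled forms [12], [16], [17], dithered Gaussian shaping [18], and rate splitting [19]. Our treatment of the optimality conditions adapts the worst-case noise calculation for vector broadcast channels [20], [21]. The new steps are the analysis of the optimal genie and the lattice schemes that match the bound.

Section II describes the model, and Section III develops two lemmas that hold for every channel. Sections IV and V treat the one-sided and the fully connected classes. Section VI concludes.

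## II. System Model

There are $K\ge3$ transmitter-receiver pairs with independent messages. In each channel use, receiver $i$ observes
$$Y_i=\sum_j h_{ij}X_j+Z_i .$$
All quantities are real, $Z_i$ is standard Gaussian, and each input has average power at most one. The signal-to-noise ratio is thus absorbed in $\mathbf H=(h_{ij})$. The sum capacity is denoted by $C_\Sigma(\mathbf H)$.

We compare $\mathbf H$ with a degraded channel $\sqrt P\,\mathbf a\mathbf b^*$. Here $1/\Gamma\le|a_i|,|b_i|\le\Gamma$ for a fixed $\Gamma\ge1$, and the $a_i$ need not be ordered. The deviations of the direct gains are
$$d_i=h_{ii}-\sqrt P\,a_ib_i .$$
The classes below also involve a constant $\kappa$, which is taken large in terms of $K$ and $\Gamma$.

### A. Notation

As in [1], $\mathbf A^*$ is the transpose of $\mathbf A$, and $\mathbf A^+$ is its upper-triangular part, including the diagonal. The $i$-th row of $\mathbf H^+$ is $\mathbf h_i^*$. The $i$-th unit vector is $\mathbf e_i$, and $\Pi_i$ sets the first $i-1$ coordinates of a vector to zero. We write $X_{<i}=(X_1,\dots,X_{i-1})$. Logarithms are natural. Constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $K$ and $\Gamma$ unless stated otherwise. In particular, they do not depend on $P$ or $\kappa$.

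## III. Bounds on Sum Capacity of $K$-user Interference Channels

We first recall the bound of [1]. Let $\mathbf G$, $\boldsymbol\Sigma\succ0$ and $\mathbf T=[\mathbf t_1\cdots\mathbf t_K]$ be $K\times K$ matrices such that $(\mathbf T^*\mathbf G)^+=\mathbf H^+$ and $\mathbf t_i^*\boldsymbol\Sigma\mathbf t_i\le1$ for all $i$. Then
$$C_\Sigma(\mathbf H)\le\tfrac12\log\det(\mathbf I+\boldsymbol\Sigma^{-1}\mathbf G\mathbf G^*).\tag{1}$$
The infimum of the right side is denoted by $f^*(\mathbf H)$, or simply $f^*$. It is unchanged if we impose $\mathbf G=\mathbf I$ [1, Theorem 2 and Lemma 4]. Genies with fewer antennas are included by padding $\mathbf G$ with zero rows. A suitable $\mathbf t_K$ exists exactly when $h_{KK}^2\le(\mathbf G^*\boldsymbol\Sigma^{-1}\mathbf G)_{KK}$.

The next lemma writes $f^*$ as a successive cancellation rate for correlated inputs. It also confines the correlation to the directions that the genie does not see.

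**Lemma 1.** *For every $\mathbf H$ there are a matrix $\mathbf J\succeq0$, vectors $\mathbf t_i$ with $\Pi_i\mathbf t_i=\mathbf h_i$, and a lower-triangular matrix $\mathbf V=[\mathbf v_1\cdots\mathbf v_K]$ with the following properties. Put $\mathbf B_i=\sum_{j\ge i}\mathbf v_j\mathbf v_j^*$ and $\mathbf B_{K+1}=0$. Then*
$$\mathbf t_i\mathbf t_i^*\preceq\mathbf J,\qquad \mathbf B_1\preceq\mathbf I,\qquad \mathbf J(\mathbf I-\mathbf B_1)=0,\tag{2}$$
$$e^{2f^*}=\det(\mathbf I+\mathbf J)=\prod_{i=1}^K\frac{1+\mathbf h_i^*\mathbf B_i\mathbf h_i}{1+\mathbf h_i^*\mathbf B_{i+1}\mathbf h_i}.\tag{3}$$

*Proof.* Take $\mathbf G=\mathbf I$. For $\boldsymbol\Sigma\succ0$, let $\mathbf t_i$ minimize $\mathbf t^*\boldsymbol\Sigma\mathbf t$ subject to $\Pi_i\mathbf t=\mathbf h_i$. This minimizer is continuous in $\boldsymbol\Sigma$, and the first $i-1$ entries of $\boldsymbol\Sigma\mathbf t_i$ vanish. The matrix $\boldsymbol\Sigma$ is feasible when all $K$ minima are at most one.

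For $\varepsilon>0$, minimize $\log\det(\mathbf I+\boldsymbol\Sigma^{-1})+\varepsilon\operatorname{tr}\boldsymbol\Sigma$ over the feasible $\boldsymbol\Sigma$. The objective diverges when an eigenvalue tends to $0$ or $\infty$, so a minimizer exists. The minimum tends to $2f^*$ as $\varepsilon\to0$. Along the minimizers we therefore have
$$\log\det(\mathbf I+\boldsymbol\Sigma^{-1})\to2f^*,\qquad\varepsilon\operatorname{tr}\boldsymbol\Sigma\to0.\tag{4}$$

Fix the $\mathbf t_i$ at their values for the minimizer. The constraints are then linear in $\boldsymbol\Sigma$. Hence there are multipliers $\lambda_i\ge0$ with $\lambda_i(1-\mathbf t_i^*\boldsymbol\Sigma\mathbf t_i)=0$ such that the matrices
$$\mathbf M_i=(\mathbf I+\boldsymbol\Sigma)^{-1}+\varepsilon\mathbf I+\sum_{j<i}\lambda_j\mathbf t_j\mathbf t_j^*$$
satisfy $\mathbf M_{K+1}=\boldsymbol\Sigma^{-1}$. Define
$$\mathbf B_i=\mathbf M_i^{-1}-\boldsymbol\Sigma=\mathbf M_i^{-1}\sum_{j\ge i}\lambda_j\mathbf t_j(\boldsymbol\Sigma\mathbf t_j)^*.$$
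The first $i-1$ columns of this symmetric matrix vanish. The difference $\mathbf B_i-\mathbf B_{i+1}$ is positive semidefinite of rank at most one, so it equals $\mathbf v_i\mathbf v_i^*$ with $\Pi_i\mathbf v_i=\mathbf v_i$. Also, $\mathbf B_1\preceq\mathbf I$.

If $\lambda_i>0$, then $1+\mathbf h_i^*\mathbf B_l\mathbf h_i=\mathbf t_i^*\mathbf M_l^{-1}\mathbf t_i$ for $l=i,i+1$. By the Sherman–Morrison formula, the $i$-th factor in (3) is then
$$1+\lambda_i\mathbf t_i^*\mathbf M_i^{-1}\mathbf t_i=\det\mathbf M_{i+1}/\det\mathbf M_i .$$
If $\lambda_i=0$, the factor and this ratio are both one. The product thus equals
$$\det(\mathbf I+\boldsymbol\Sigma^{-1})/\det(\mathbf I+\varepsilon(\mathbf I+\boldsymbol\Sigma)),$$
which tends to $e^{2f^*}$ by (4).

By (4), $\boldsymbol\Sigma^{-1}$ stays bounded, and
$$\boldsymbol\Sigma^{-1}(\mathbf I-\mathbf B_1)=\varepsilon(\boldsymbol\Sigma^{-1}+2\mathbf I+\boldsymbol\Sigma)\,(\mathbf I+\varepsilon(\mathbf I+\boldsymbol\Sigma))^{-1}\to0 .$$
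Feasibility gives $\mathbf t_i\mathbf t_i^*\preceq\boldsymbol\Sigma^{-1}$. We may therefore pass to a subsequence along which $\boldsymbol\Sigma^{-1}$, $\mathbf V$ and all $\mathbf t_i$ converge. The limits satisfy (2) and (3), with $\mathbf J=\lim\boldsymbol\Sigma^{-1}$. ∎

We next state successive compute-and-forward [15]–[17] in the form we need. Let $\xi_1,\xi_2,\dots$ be finitely many independent centered Gaussian variables, called *layers*. Each layer belongs to one transmitter, and $X_j$ is a linear combination of the layers of transmitter $j$ with $\mathbb EX_j^2\le1$. Each layer $\xi_\ell$ is assigned a *resolution* $\sigma_\ell>0$. The resolution $\sigma(U)$ of a signed sum $U$ of layers is the smallest resolution among its terms. Layers of zero variance are omitted.

**Lemma 2.** *Suppose each receiver $i$ has a list $U_1,\dots,U_r$ of signed sums of layers whose linear span contains all layers of transmitter $i$, and*
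$$\operatorname{Var}(U_m\mid Y_i,U_1,\dots,U_{m-1})\le\sigma(U_m)^2,\qquad 1\le m\le r.$$
*Then the users can simultaneously achieve rates of at least $R_i=\sum_\ell\frac12\log(\operatorname{Var}\xi_\ell/\sigma_\ell^2)$, where the sum is over the layers of transmitter $i$.*

*Proof.* We use the existence of good nested lattice chains [15], [22]. For $\varepsilon>0$ and $n\to\infty$, there are lattices $\Lambda_\ell\subset\mathbb R^n$ with three properties:

- $\Lambda_{\ell'}\subseteq\Lambda_\ell$ whenever $\sigma_\ell\le\sigma_{\ell'}$.
- $\operatorname{vol}\Lambda_\ell\le(2\pi e\sigma_\ell^2)^{n/2}e^{n\varepsilon}$.
- A $\mathcal N(0,\sigma_\ell^2\mathbf I)$ vector lies in the Voronoi cell of $\Lambda_\ell$ with probability tending to one.

Draw $n$ independent copies of the layers. Following [18], reveal $Q=(\xi_\ell^n\bmod\Lambda_\ell)_\ell$ to all terminals. The inputs are independent given $Q$. Hence the rates $\frac1nI(X_i^n;Y_i^n\mid Q)$ are achievable by coded time sharing on the $n$-letter channel, with interference treated as noise [23].

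Each $U_m^n$ lies in a known coset of the lattice of resolution $\sigma(U_m)$. Its estimation error from $Y_i^n$ and the earlier sums is i.i.d. Gaussian, with variance at most $\sigma(U_m)^2$. Rounding the estimates to their cosets, in order, therefore recovers the whole list with probability tending to one. This also recovers the vector $\Xi$ of all layers of transmitter $i$.

Let $\varphi$ be the density of $\Xi$, and let $h(\Xi)$ be its differential entropy. Let $E$ be the event that $\Xi$ is recovered and $\varphi(\Xi)\le e^{-h(\Xi)+n\varepsilon}$. Then $\Pr(E)\to1$. Given $Q$, the vector $\Xi$ is discrete with masses $\varphi(\cdot)/\psi(Q_i)$, where $Q_i$ is the part of $Q$ belonging to transmitter $i$ and $\psi$ is its density. Moreover, $\mathbb E[1/\psi(Q_i)]=\prod_\ell\operatorname{vol}\Lambda_\ell$.

If $\Xi$ and $Y_i^n$ were independent given $Q$, the probability of $E$ would thus be at most
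$$e^{-h(\Xi)+n\varepsilon}\prod_\ell\operatorname{vol}\Lambda_\ell\le e^{-n(R_i-(m_i+1)\varepsilon)},$$
where $m_i$ is the number of layers of transmitter $i$. Data processing for relative entropy now gives
$$I(X_i^n;Y_i^n\mid Q)\ge I(\Xi;Y_i^n\mid Q)\ge n\Pr(E)\,(R_i-(m_i+1)\varepsilon)-\log2 .$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## IV. Sum Capacity of One-Sided Nearly Degraded Interference Channels

The class studied in this section is defined by three conditions.

- **(A1)** $|d_i|\le P^{1/4}/\kappa$ for all $i$, and $|d_i|\ge\kappa$ for $2\le i\le K-1$.
- **(A2)** $|h_{ij}-\sqrt P\,a_ib_j|\le1/\kappa$ for $i<j$.
- **(A3)** For $j<i$, either $h_{ij}=0$ or $h_{ij}^2\ge h_{jj}^2\big(1+\sum_{l>j}h_{il}^2\big)$.

Condition (A3) says that each link below the diagonal is absent or very strong in the sense of [24]. Condition (A1) forces $P\ge\kappa^8$. For $P>\kappa^8$, the class has non-empty interior in $\mathbb R^{K\times K}$.

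Let $X\sim\mathcal N(0,\mathbf I)$ and $\tilde Y_i=\mathbf h_i^*X+Z_i$. For $\mathbf c\in\mathbb R^K$ and $\rho\ge0$, let $W\sim\mathcal N(0,\rho)$ be independent of these variables, and put
$$S_i=\sum_{j\ge i}c_jX_j+W .$$
The rate of interest is
$$R(\mathbf c,\rho)=I(X_1,S_2;\tilde Y_1)+\sum_{i=2}^KI(X_i;\tilde Y_i\mid S_i).\tag{5}$$
It does not involve $c_1$, and it is unchanged when all $S_i$ are multiplied by a nonzero constant. Explicitly,
$$R(\mathbf c,\rho)=\frac12\log(1+\|\mathbf h_1\|^2)+\frac12\sum_{i=2}^K\log\frac{\phi_i(\mathbf h_i)}{\phi_i(\mathbf h_{i-1})},\tag{6}$$
where, with $0/0=0$,
$$\phi_i(\mathbf h)=1+\|\Pi_i\mathbf h\|^2-\frac{(\mathbf h^*\Pi_i\mathbf c)^2}{\rho+\|\Pi_i\mathbf c\|^2}.$$

### A. Achievability

In our scheme, receiver $i\ge2$ decodes the sum $S_i$ and then its own signal. Define
$$\tau^2=\max\Big\{\operatorname{Var}(S_2\mid\tilde Y_1,X_1),\ \max_{i\ge2}\operatorname{Var}(S_i\mid\tilde Y_i)\Big\},$$
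$$\sigma_j^2=\operatorname{Var}(c_jX_j\mid\tilde Y_j,S_j),\qquad 2\le j\le K-1 .$$

**Lemma 3.** *Suppose that (A3) holds, that $c_2,\dots,c_K$ are nonzero, and that*
$$\tau^2\le\min\{\operatorname{Var}(S_2\mid\tilde Y_1),\ \sigma_2^2,\dots,\sigma_{K-1}^2\}.\tag{7}$$
*Then $C_\Sigma(\mathbf H)\ge R(\mathbf c,\rho)$.*

*Proof.* First let $\mathbf H=\mathbf H^+$. We apply Lemma 2 with the following layers and lists.

- Transmitter $K$ has the independent layers $S_K$ and $\xi_K'=X_K-\mathbb E[X_K\mid S_K]$. The first has resolution $\tau$. The list of receiver $K$ is $(S_K,\xi_K')$.
- Transmitter $j$, for $2\le j\le K-1$, has the layer $c_jX_j$ with resolution $\sigma_j$. The list of receiver $j$ is $(S_j,c_jX_j)$.
- Transmitter 1 splits $X_1=\xi_1+\xi_1'$ so that $\operatorname{Var}(S_2\mid\tilde Y_1,\xi_1)=\tau^2$. Such a split exists by continuity, (7) and the definition of $\tau$. The list of receiver 1 is $(\xi_1,S_2,\xi_1')$.

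The squared resolution of each of $\xi_1,\xi_1',\xi_K'$ is its conditional variance at its position in its list. By (7), each of $S_2,\dots,S_K$ is a sum of layers with resolution $\tau$. Lemma 2 therefore applies, and the chain rule gives the rates
$$
\begin{aligned}
R_1&=I(X_1,S_2;\tilde Y_1)-\tfrac12\log(\operatorname{Var}S_2/\tau^2),\\
R_j&=I(X_j;\tilde Y_j\mid S_j)+\tfrac12\log(\operatorname{Var}S_j/\operatorname{Var}S_{j+1}),\\
R_K&=I(X_K;\tilde Y_K\mid S_K)+\tfrac12\log(\operatorname{Var}S_K/\tau^2).
\end{aligned}
$$
Their sum telescopes to (5).

Under (A3), receiver $i$ begins by decoding the layers of each transmitter $j<i$ with $h_{ij}\ne0$, in increasing order of $j$. At that stage it sees $X_j$ in independent Gaussian noise, with signal-to-noise ratio at least $h_{jj}^2$. This suffices for $j=1$, because $(\tilde Y_1,S_2)$ is a function of $h_{11}X_1+Z_1$ and of variables independent of $(\xi_1,\xi_1',Z_1)$. For $j\ge2$, it suffices if $R_j=\frac12\log(c_j^2/\sigma_j^2)\le\frac12\log(1+h_{jj}^2)$. This holds because $R_j$ is achievable on $\mathbf H^+$. The receiver then has $\tilde Y_i$ and continues as before. ∎

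Condition (7) holds whenever $\mathbf c$ is close to $\mathbf b$.

**Lemma 4.** *Fix $L>0$. Assume (A1) and (A2), with $\kappa$ large enough in terms of $K$, $\Gamma$ and $L$. If*
$$\rho+\sum_{j\ge2}(c_j-b_j)^2\le L/P,\tag{8}$$
*then $c_2,\dots,c_K$ are nonzero and (7) holds.*

*Proof.* Constants here may also depend on $L$. Let $d_{\max}=\max_i|d_i|$. Since $P\ge\kappa^8$, we have $|c_j|\asymp1$ and $\operatorname{Var}S_j\asymp1$ for $2\le j\le K$. By (8) and (A2),
$$\operatorname{Var}(\tilde Y_1-h_{11}X_1-\sqrt Pa_1S_2)\lesssim1,\qquad\operatorname{Var}(\tilde Y_i-\sqrt Pa_iS_i)\lesssim d_{\max}^2\quad(i\ge2).$$
Hence $\tau^2\lesssim d_{\max}^2/P$, and $\operatorname{Var}(\tilde Y_j\mid S_j)\lesssim d_{\max}^2$ for $j\ge2$. It follows that
$$\sigma_j^2=\frac{c_j^2\operatorname{Var}S_{j+1}}{\operatorname{Var}S_j}\cdot\frac{\operatorname{Var}(\tilde Y_j\mid S_j,X_j)}{\operatorname{Var}(\tilde Y_j\mid S_j)}\gtrsim\frac1{d_{\max}^2}.$$
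Also, $\operatorname{Var}(S_2\mid\tilde Y_1)\ge h_{11}^2\operatorname{Var}S_2/\operatorname{Var}\tilde Y_1\gtrsim1$. Since $d_{\max}^4/P\le\kappa^{-4}$, (7) holds for large $\kappa$. ∎

### B. Outer Bound

For every channel and every $(\mathbf c,\rho)$,
$$R(\mathbf c,\rho)\le f^*.\tag{9}$$
To see this, let $\bar Y$ be the output of a feasible genie. Given $X_{<i}$, it can simulate $\tilde Y_i$. The $i$-th term of (5), for $i\ge2$, equals $I(X_i;\tilde Y_i\mid S_2,X_{<i})$. Replacing each $\tilde Y_i$ by $\bar Y$ and using the chain rule bounds (5) by $I(X;\bar Y)$, which is the right side of (1).

The central step is to show that equality holds in (9) at a point covered by Lemma 4.

**Lemma 5.** *There is $L=L(K,\Gamma)$ with the following property. If (A1) and (A2) hold with $\kappa$ large enough, then some $(\mathbf c,\rho)$ satisfies (8) and $R(\mathbf c,\rho)=f^*$.*

*Proof.* Take $\mathbf J$, $\mathbf t_i$, $\mathbf V=(v_{ij})$ and $\mathbf B_i$ from Lemma 1. Put
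$$q_i=P\,\mathbf b^*\mathbf B_i\mathbf b,\qquad\Delta=\prod_{i=2}^{K-1}|d_i| .$$

*Step 1: an upper estimate of $f^*$.* By (A2), $\mathbf h_i$ differs from $\sqrt Pa_i\Pi_i\mathbf b+d_i\mathbf e_i$ by a vector of norm at most one. Each map $\mathbf x\mapsto(\mathbf x^*\mathbf B_l\mathbf x)^{1/2}$ is a seminorm bounded by $\|\Pi_l\mathbf x\|$. The triangle inequality gives
$$1+\mathbf h_i^*\mathbf B_{i+1}\mathbf h_i\asymp1+q_{i+1},\qquad1+\mathbf h_i^*\mathbf B_i\mathbf h_i\lesssim1+q_i+d_i^2v_{ii}^2 .$$
The last expression is $O(P)$ for $i=1$. It is $O(1+q_K)$ for $i=K$, because $q_K=Pb_K^2v_{KK}^2$. Substituting in (3), we obtain
$$e^{2f^*}\lesssim P\Delta^2\prod_{i=2}^{K-1}\Big(\frac1{d_i^2}+\frac{v_{ii}^2}{1+q_i}\Big).\tag{10}$$
Each factor in this product is at most 2.

*Step 2: the rank of the genie.* Let $\tilde{\mathbf H}=(\tilde h_{ij})$ have rows $\mathbf t_i^*$. Then $\tilde{\mathbf H}^+=\mathbf H^+$ and $\tilde{\mathbf H}^*\tilde{\mathbf H}\preceq K\mathbf J$. By the Cauchy–Binet formula, $\det(\mathbf I+\tilde{\mathbf H}^*\tilde{\mathbf H})$ is the sum of the squares of all minors of $\tilde{\mathbf H}$. Every such minor is therefore $O(e^{f^*})$.

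Eliminate with the pivot $h_{1K}$ to form the matrix $\mathbf A$ with entries
$$A_{ij}=\tilde h_{ij}-h_{iK}h_{1j}/h_{1K},\qquad2\le i,j\le K-1 .$$
Up to sign, every minor of $\mathbf A$, including the empty one, is a minor of $\tilde{\mathbf H}$ divided by $h_{1K}$. It is thus $O(e^{f^*}/\sqrt P)$. By (A2), $A_{ii}=d_i+O(1/\kappa)$, and $A_{ij}=O(1/\kappa)$ for $i<j$.

So there is a matrix $\mathbf E$ with entries $O(1/\kappa)$ such that $\mathbf A-\mathbf E$ is lower triangular with diagonal $d_2,\dots,d_{K-1}$. Expanding $\det(\mathbf A-\mathbf E)$ in the minors of $\mathbf A$ and $\mathbf E$ gives
$$\Delta\le|\det\mathbf A|+O(1/\kappa)\,e^{f^*}/\sqrt P .\tag{11}$$
This has two consequences. First, since $\det\mathbf A$ is itself a minor,
$$e^{f^*}\gtrsim\sqrt P\,\Delta.\tag{12}$$
Second, by (10), the last term of (11) is at most $\Delta/2$ for large $\kappa$. Hence $\det\mathbf A\ne0$, and $\operatorname{rank}\mathbf J\ge\operatorname{rank}\tilde{\mathbf H}\ge K-1$. By (2), there is then a vector $\mathbf c$ with
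$$\mathbf V\mathbf V^*=\mathbf B_1=\mathbf I-\mathbf c\mathbf c^*,\qquad\|\mathbf c\|\le1,\qquad\mathbf J\mathbf c=0.\tag{13}$$

*Step 3: the diagonal of $\mathbf V$.* By (12), every factor of the product in (10) is $\gtrsim1$. Since $d_i^{-2}\le\kappa^{-2}$, for large $\kappa$ we get $v_{ii}^2/(1+q_i)\gtrsim1$ for $2\le i\le K-1$. Thus these $v_{ii}$ are nonzero, and $q_2\le L$ for some $L=L(K,\Gamma)$.

We also have $v_{11}\ne0$. Otherwise (13) would give $\mathbf c=\pm\mathbf e_1$ and $J_{11}=0$, whereas $J_{11}\ge h_{11}^2>0$ by (2).

*Step 4: identifying the rate.* Set $\rho=1-\|\mathbf c\|^2$, so that $S_1$ has unit variance. By (13), the conditional covariance of $X$ given $S_1$ is $\mathbf V\mathbf V^*$. We may therefore write $X=\mathbf cS_1+\mathbf VX'$, where $X'\sim\mathcal N(0,\mathbf I)$ is independent of $S_1$. By Step 3, $(S_1,X_{<i})$ and $(S_1,X'_{<i})$ determine each other for $i\le K$. It follows that
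$$\operatorname{Cov}(X\mid S_1,X_{<i})=\mathbf B_i,$$
and this also holds trivially for $i=K+1$. Now (3) reads
$$f^*=\sum_{i=1}^KI(X_i;\tilde Y_i\mid S_1,X_{<i})=\sum_{i=1}^KI(X_i;\tilde Y_i\mid S_i).$$
The first term is at most $I(X_1,S_2;\tilde Y_1)$. Hence $f^*\le R(\mathbf c,\rho)$, and (9) gives equality.

Finally, let $S^\circ=\sum_{j\ge2}b_jX_j$. Then $\operatorname{Var}(S^\circ\mid S_2)=q_2/P\le L/P$. This is less than $\operatorname{Var}S^\circ$ for large $\kappa$, so $\mathbb E[S^\circ\mid S_2]=\alpha S_2$ with $\alpha\ne0$. Replace $(\mathbf c,\rho)$ by $(\alpha\mathbf c,\alpha^2\rho)$. The rate is unchanged, and the left side of (8) becomes $\operatorname{Var}(S^\circ\mid S_2)$. ∎

### C. Sum Capacity

Lemma 5 provides a point with $R(\mathbf c,\rho)=f^*$, and Lemmas 3 and 4 show that this rate is achievable. Together with (1), (9), (10) and (12), this proves our first theorem.

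**Theorem 6.** *For every $K\ge3$ and $\Gamma\ge1$, there is $\kappa$ such that every channel satisfying (A1)–(A3) has sum capacity*
$$C_\Sigma(\mathbf H)=f^*(\mathbf H)=\max_{\mathbf c\in\mathbb R^K,\ \rho\ge0}R(\mathbf c,\rho),$$
*with $R$ given by (6). Moreover,*
$$C_\Sigma(\mathbf H)=\frac12\log P+\sum_{i=2}^{K-1}\log|d_i|+O(1).$$

*Remark 1 (Gaussian codebooks).* Suppose each transmitter superposes finitely many independent Gaussian codebooks. Each receiver jointly decodes a set of them that includes its own, and treats the rest as noise. Let $p_{j,i}$ be the power of transmitter $j$ that none of the receivers $1,\dots,i$ decodes. Thus $p_{j,i}=0$ for $j\le i$.

By the multiple-access constraint at receiver $i$, the codebooks decoded there and at no earlier receiver have total rate at most
$$\frac12\log\frac{1+\sum_jh_{ij}^2\,p_{j,i-1}}{1+\sum_jh_{ij}^2\,p_{j,i}} .$$
Pairing the $i$-th numerator with the $(i-1)$-th denominator bounds the sum rate by
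$$\frac12\log(1+\|\mathbf h_1\|^2)+\frac12\sum_{i=2}^K\log\max\Big\{1,\ \max_{j\ge i}\frac{h_{ij}^2}{h_{i-1,j}^2}\Big\}.\tag{14}$$
By concavity, (14) remains valid with time sharing and power control. In our class it equals $\frac12\log P+O(1)$. Gaussian Han–Kobayashi coding thus loses $\log\Delta-O(1)$, which reaches $\frac{K-2}4\log P-O(1)$ at the upper end of (A1).

*Remark 2 (the exponent $1/4$).* The proof of (12) does not use the upper limit in (A1). Suppose (A2) holds and all $|d_i|\le\sqrt P$. The genie-MAC bound for two users $i<j$, with the single antenna $\max\{1,|h_{jj}/h_{ij}|\}\,[h_{ii}\ \ h_{ij}]$, gives $R_i+R_j\le\frac12\log P+O(1)$. Hence $C_\Sigma\le\frac K4\log P+O(1)$. By (12), $f^*>C_\Sigma$ once $|d_2|,\dots,|d_{K-1}|$ all exceed a large multiple of $P^{1/4}$.

*Remark 3 (three users).* For $K=3$, we can choose $\mathbf a$ and $\mathbf b$ to match all upper-triangular gains except $h_{22}$. Theorem 6 thus covers every one-sided three-user channel whose six gains are of order $\sqrt P$ and satisfy
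$$\kappa\le|h_{22}-h_{12}h_{23}/h_{13}|\le P^{1/4}/\kappa .$$

*Remark 4 (an example).* The same behavior occurs at moderate signal-to-noise ratios. Consider the channel and the two-antenna genie
$$\mathbf H=\begin{bmatrix}5&5.5&4.5\\0&6&4\\0&0&4\end{bmatrix},\qquad\mathbf G=\begin{bmatrix}5&5.5&4.5\\5&6&4\end{bmatrix},\qquad\boldsymbol\Sigma=\begin{bmatrix}1&1/2\\1/2&1\end{bmatrix}.$$
The genie is feasible, since $(\mathbf G^*\boldsymbol\Sigma^{-1}\mathbf G)_{33}=73/3\ge16$, and (1) gives $\frac12\log153$.

For $c_2=c_3=1$ and $\rho=0$, we have $\tau^2=6/53$, $\sigma_2^2=1/6$ and $\operatorname{Var}(S_2\mid\tilde Y_1)=106/153$. So Lemma 3 applies, with $R=\frac12\log51+\frac12\log3$. Hence $C_\Sigma=\frac12\log153$. The bound (14) is below $\frac12\log92$.

## V. Sum Capacity of Fully Connected Nearly Degraded Interference Channels

We now consider
$$\mathbf H=\sqrt P\,\mathbf a\mathbf b^*+\operatorname{diag}(d_1,\dots,d_K),\qquad\kappa\le|d_i|\le P^{1/4}/\kappa\ \text{ for all }i,\tag{15}$$
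with $\kappa$ large. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest $|d_i|$, and put
$$\eta=1/d_{\min}+d_{\max}^4/P .$$
We write $x\simeq y$ when $x/y=1+O(\eta)$. For distinct users $u$ and $k$, define
$$F(u,k)=\frac12\log\frac{P\,a_u^2\,b_k^2\,\|\mathbf b\|^2}{\|\mathbf b\|^2-b_u^2}+\sum_{j\ne u,k}\log|d_j| .$$

### A. Achievability

Here every receiver first decodes a sum over all the users. One transmitter adds a second layer, which its own receiver decodes in combination with the interference.

**Lemma 7.** *Under (15), $C_\Sigma(\mathbf H)\ge\min_{u\ne k}F(u,k)-O(\eta)$.*

*Proof.* Put
$$s_i=\Big|\frac{b_i}{d_i}\Big|,\qquad\epsilon_i=\frac{d_i}{\sqrt Pa_ib_i},\qquad w_i=b_i^2\Big(1-\frac{b_i^2}{\|\mathbf b\|^2}\Big),\qquad\nu_i=|\epsilon_i|\sqrt{w_i}.$$
Then $s_i$ and $\epsilon_i$ are $O(\eta)$, $w_i\asymp1$, and
$$F(u,k)=\sum_j\log|d_j|+\log(s_k/\nu_u).\tag{16}$$
After scaling, receiver $i$ observes $\hat Y_i=\sum_jb_jX_j+\epsilon_i(b_iX_i+N_i)$, where $N_i\sim\mathcal N(0,s_i^2)$.

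Let $k$ minimize $s_i$. Among the other users, let $l$ minimize $s_i$ and let $u$ maximize $\nu_i$. Define $\sigma>0$, $\delta\ge0$ and $\beta$ by
$$\sigma^2=\max\Big\{\frac{w_ks_k^2}{s_l^2},\ \frac{(1+\epsilon_k)^2}{\epsilon_k^2}\max_{j\ne k}\epsilon_j^2(w_j+s_j^2)\Big\},$$
$$\delta^2w_k=\min(\sigma,s_l)^2-s_k^2,\qquad\beta=\frac{\epsilon_k(1+\delta)}{1+\epsilon_k}.$$
Since $s_k^2\le s_l^2\le w_k$, the number $\delta$ is well defined, and $\delta=O(\eta)$.

Each transmitter $j\ne k$ has the layer $\xi_j=b_jX_j$, with variance $b_j^2$ and resolution $s_j$. Transmitter $k$ sends $b_kX_k=\xi_k+\beta\zeta$, where $\operatorname{Var}(\beta\zeta)=s_k^2/2$ and $\operatorname{Var}\xi_k=b_k^2-s_k^2/2$. The layer $\zeta$ has resolution $\sigma$.

Let $S=\sum_j\xi_j$ and $U=S-\xi_k$. Then $U$ has resolution $s_l$, and $\operatorname{Var}(\xi_j\mid S)\le w_j$ for all $j$. The outputs are
$$\hat Y_j=S+\beta\zeta+\epsilon_j(\xi_j+N_j)\qquad(j\ne k),$$
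$$\hat Y_k=(1+\epsilon_k)S+\epsilon_k\big[(1+\delta)(\zeta-U)+\delta U+N_k\big].$$
Give $\xi_k$ the resolution $\tau$, where
$$\tau^2=\max_i\mathbb E(\hat Y_i-S)^2=(1+O(\eta))\,s_k^2/2+O(d_{\max}^2/P).$$
Since $s_k\asymp1/d_{\max}$, we have $\tau^2\simeq s_k^2/2$. In particular $\tau\le s_k$, so $S$ has resolution $\tau$ and every receiver can decode it.

Receiver $j\ne k$ uses the list $(S,\zeta,\xi_j)$. The last two conditional variances are at most $\epsilon_j^2(w_j+s_j^2)/\beta^2\le\sigma^2$ and $s_j^2$, as required.

Receiver $k$ decodes $S$ and then $\zeta-U$. The latter has conditional variance at most $\delta^2w_k+s_k^2=\min(\sigma,s_l)^2$, which is its squared resolution. The receiver now knows $S$ and $\delta U+N_k$. The common conditional variance of $U$ and $\zeta$ is therefore at most
$$\Big(\frac1{w_k}+\frac{\delta^2}{s_k^2}\Big)^{-1}=\frac{w_ks_k^2}{\min(\sigma,s_l)^2}\le\max(\sigma,s_l)^2 .$$
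It ends its list with whichever of $U$ and $\zeta$ has the larger resolution. This list spans $\xi_k$ and $\zeta$.

By Lemma 2, we achieve the sum rate
$$\sum_{j\ne k}\log|d_j|+\frac12\log\frac{\operatorname{Var}\xi_k}{\tau^2}+\frac12\log\frac{s_k^2}{2\beta^2\sigma^2}=\sum_j\log|d_j|+\log\frac{s_k}{|\epsilon_k|\sigma}+O(\eta).$$
We have $|\epsilon_k|\sigma\simeq\max\{\nu_ks_k/s_l,\ \nu_u\}$. By (16), the sum rate is $\min\{F(k,l),F(u,k)\}+O(\eta)$. ∎

### B. Outer Bound

**Lemma 8.** *Under (15), $C_\Sigma(\mathbf H)\le F(u,k)+O(1)$ for all $u\ne k$. The error term is $O(\eta)$ if $a_k^2\le\sum_{i\ne k}a_i^2$.*

*Proof.* Relabel the users so that $u=1$ and $k=K$. Define $\mathbf x$ by $x_1=1$ and $x_j=-h_{11}h_{1j}/\|\Pi_2\mathbf h_1\|^2$ for $j\ge2$. Let $\mathbf G$ be the $(K-1)\times K$ matrix with rows $\mathbf g_i^*$, where
$$\mathbf g_1=\mathbf h_1,\qquad\mathbf g_i=\frac{a_i}{a_1}\mathbf h_1+d_i(\mathbf e_i-x_i\mathbf e_1)\quad(2\le i\le K-1).$$
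Then $\Pi_i\mathbf g_i=\mathbf h_i$ and $\|\mathbf G\mathbf e_K\|^2=Pb_K^2\sum_{i<K}a_i^2$. So $\theta\mathbf G$, with white noise, is a feasible genie for $\theta=\max\{1,|h_{KK}|/\|\mathbf G\mathbf e_K\|\}$. We always have $\theta=O(1)$, and $\theta\simeq1$ under the stated condition on $\mathbf a$.

Since $\mathbf G\mathbf x=0$, the vector of signed maximal minors of $\mathbf G$ is proportional to $\mathbf x$. The minor that omits the first column is $\pm h_{1K}\prod_{i=2}^{K-1}d_i$. Hence
$$\det\mathbf G\mathbf G^*=h_{1K}^2\Big(1+\frac{h_{11}^2}{\|\Pi_2\mathbf h_1\|^2}\Big)\prod_{i=2}^{K-1}d_i^2\simeq e^{2F(1,K)} .$$

It remains to bound the singular values of $\mathbf G$ from below. Let $\mathbf z=\mathbf G^*\mathbf y$ and $\alpha=\sum_{i<K}a_iy_i/a_1$. Then $z_K=\alpha h_{1K}$, and $z_i=\alpha h_{1i}+d_iy_i$ for $2\le i\le K-1$. This gives $|\alpha|\lesssim\|\mathbf z\|/\sqrt P$, and then $\|\mathbf y\|\lesssim\|\mathbf z\|/d_{\min}$.

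All $K-1$ singular values are thus $\gtrsim d_{\min}$. So $\det(\mathbf I+\theta^2\mathbf G\mathbf G^*)\simeq\theta^{2(K-1)}\det\mathbf G\mathbf G^*$, and the claim follows from (1). ∎

### C. Sum Capacity

Lemmas 7 and 8 give our second theorem.

**Theorem 9.** *For every $K\ge3$ and $\Gamma\ge1$, there is $\kappa$ such that every channel of the form (15) satisfies*
$$C_\Sigma(\mathbf H)=\min_{u\ne k}\Big\{\frac12\log\frac{P\,a_u^2\,b_k^2\,\|\mathbf b\|^2}{\|\mathbf b\|^2-b_u^2}+\sum_{j\ne u,k}\log|d_j|\Big\}+O(1).$$
*If $a_k^2\le\sum_{i\ne k}a_i^2$ for some minimizing pair $(u,k)$, then the error is $O(1/d_{\min}+d_{\max}^4/P)$.*

*Remark 5 (symmetric channels).* Let the direct gains be $\sqrt P$ and the cross gains be $g\sqrt P$. Take $a_i=g$, $b_i=1$ and $d_i=(1-g)\sqrt P$. For fixed $K\ge3$, if $P(1-g)^2\to\infty$ and $P(1-g)^4\to0$, then
$$C_\Sigma=\frac12\log\frac{KP}{K-1}+\frac{K-2}2\log\big(P(1-g)^2\big)+o(1).$$
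This holds on both sides of $g=1$. In this range, the two-user bounds used in [12] exceed the sum capacity by an unbounded amount.

## VI. Conclusion

The genie-MAC bound remains tight well beyond the channels on which Gaussian codebooks can meet it. On the class (A1)–(A3), the null vector of the optimal genie specifies a lattice scheme that achieves the bound exactly. On the fully connected class (15), the bound is within a constant of the sum capacity. That gap vanishes as $\eta\to0$ when no receiver is stronger than all the others combined. We have not determined the exact sum capacity on the second class at finite $P$, nor in general for deviations $d_i$ of order one.
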